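\documentclass[a4paper]{article}

\usepackage[margin=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round,comma,authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{remark*}{Remark}

\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Sgn}{\operatorname{Sgn}}
\newcommand{\M}{\mathcal{M}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\betaAL}{\hat\beta_{\textnormal{\tiny AL}}}
\newcommand{\betaALj}{\hat\beta_{\textnormal{\tiny AL},j}}
\newcommand{\betaLS}{\hat\beta_{\textnormal{\tiny LS}}}
\newcommand{\betaLSj}{\hat\beta_{\textnormal{\tiny LS},j}}
\newcommand{\pto}{\overset{p}{\longrightarrow}}
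\newcommand{\dto}{\overset{d}{\longrightarrow}}

\setlist[enumerate]{label=(\alph{enumi}),ref=(\alph{enumi})}

\begin{document}

\title{A Short Proof of the Coverage Dichotomy for Confidence Regions
Based on the Adaptive Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\cite{AS23} established a dichotomy for confidence regions centered at
the adaptive Lasso with partially consistent tuning. There is an
explicit compact set $\M$ whose open neighborhoods give minimal coverage
tending to 1 and whose shrunken copies give minimal coverage tending to
0. Their proof determines all moving-parameter limit distributions of
the estimator and then the union of their supports. We prove the theorem
in full generality in about one page, without any limit distribution of
the estimator. Coverage 1 is read off the finite-sample first-order
conditions. For coverage 0, we place one coefficient at its selection
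threshold and send all others to infinity. A separate short argument
recovers the limit distributions from the continuous mapping theorem.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The Lasso of \cite{Tibshirani96} selects variables and estimates their
coefficients by solving a single convex problem. Its adaptive version,
due to \cite{Zou06}, divides the penalty on each coefficient by the size
of a preliminary estimate, so that large coefficients are hardly shrunk.
With suitable tuning, the correct model is then found with probability
tending to one.

This has a price when it comes to inference. \cite{Poetscher09} shows
that valid confidence sets based on sparse estimators must be large.
For the adaptive Lasso with orthogonal regressors, \cite{PS09} derive the
distribution and \cite{PS10} the minimal coverage of confidence
intervals. Proposition~6 in the latter reference shows that, under
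consistent tuning, the limiting minimal coverage jumps from 0 to 1 at a
critical length. The main theorem of \citet[Theorem~9]{AS23}, see also
\cite{Amann18}, extends this dichotomy to general designs of fixed
dimension and to tuning parameters that may grow at different rates or
be zero. \cite{RS25} construct related regions for cointegrating
regressions, again building on a moving-parameter limit theory.

The proof in \cite{AS23} has three stages. First, the limit of the
rescaled objective function is computed case by case. Second, the
minimizers are shown to converge. As the limit may take the value
$\infty$, this requires auxiliary objective functions, along with
convexity and epiconvergence arguments based on \cite{Pollard91} and
\cite{Geyer96}. Third, another case analysis identifies the set $\M$ of
all minimizers of the limiting functions and locates a non-random
minimizer on its boundary.

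\smallskip

In this paper, we prove the theorem without any of these stages. The
first-order conditions yield two inequalities in finite samples, one for
each kind of constraint in the definition of $\M$, and this gives
coverage 1. For coverage 0, it is enough to make one constraint
asymptotically tight. We do so by letting all coefficients but one
diverge, which switches off their penalties whatever their tuning rates
are. Beyond the first-order conditions, we only use that the scaled
least-squares (LS) error is tight and does not concentrate on shrinking
intervals.

\smallskip

Several ingredients come from earlier work. The first of the two
inequalities is Lemma~1 of \cite{AS23}, for which we give a one-line
proof, and the second appears in the proof of that lemma. These authors
also suggest comparison with the LS estimator as a heuristic for $\M$.
In their Theorem~10, they use it rigorously for finite-sample versions of
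$\M$ when all tuning parameters are of the same order. Non-coverage is
obtained there from the event that the whole estimator vanishes, which
has probability zero as soon as one component is unpenalized. The role of
the threshold in one dimension is known from \cite{PS09,PS10}, and
diverging coefficients are used by \cite{ES18} to find the minimal
coverage for the ordinary Lasso. What we add is a direct argument that
covers all tuning regimes at once.

\smallskip

Section~\ref{sec:setting} fixes the notation and
Section~\ref{sec:AL_LS} states the two lemmas we need. The main theorem
follows in Section~\ref{sec:conf}. Section~\ref{sec:dist} is a
supplement on which the main theorem does not depend. It recovers the
distributional results of \cite{AS23} and their refinement for closed
subsets of $\M$. Section~\ref{sec:summary} concludes. Proofs are collected
in the appendix, where \ref{app:AL_LS} and \ref{app:conf} make up the
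entire proof of the main theorem.

\section{Setting and Notation}
\label{sec:setting}

The setting is that of \cite{AS23}. The data follow
$$
y = X\beta + \eps,
$$
with $\beta \in \R^p$ for fixed $p$. The matrix $X \in \R^{n \times p}$
is non-random of rank $p$, and $C_n = X'X/n$ tends to a positive definite
matrix $C$. The errors are independent draws from one distribution with
mean zero and variance $\sigma^2 < \infty$. Write
$\betaLS = (X'X)^{-1}X'y$ and assume $\P_\beta(\betaLSj = 0) = 0$ for all
$j$ and $\beta$. These null events are ignored from now on. Given
non-random $\lambda_1,\dots,\lambda_p \geq 0$, the adaptive Lasso
estimator $\betaAL$ is the unique minimizer of
$$
b \mapsto \|y - Xb\|^2 + 2\sum_{j=1}^p \lambda_j\frac{|b_j|}{|\betaLSj|}.
$$
We assume throughout that $\lambda^* = \max_j \lambda_j \to \infty$ and
that
$$
\ell_j = \frac{\lambda_j}{\lambda^*} \to \lambda^0_j \in [0,1],
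\qquad
\frac{\sqrt{\lambda^*}}{\lambda_j} \to \psi_j \in [0,\infty],
$$
where division by zero gives $\infty$.

All quantities are measured in units of $r_n = \sqrt{\lambda^*/n}$. We
put
$$
u = \frac{\betaAL - \beta}{r_n}, \qquad
w = \frac{\betaAL - \betaLS}{r_n}, \qquad
t = \frac{\betaLS}{r_n}, \qquad
g = C_n w,
$$
leaving the dependence on $n$ implicit. In terms of
$Z_n = \sqrt{n}(\betaLS - \beta)$, whose distribution is free of $\beta$,
\begin{equation} \label{eq:decomp}
u = w + \frac{Z_n}{\sqrt{\lambda^*}}
\qquad\text{and}\qquad
t = \frac{\beta}{r_n} + \frac{Z_n}{\sqrt{\lambda^*}}.
\end{equation}
The subdifferential of the absolute value is denoted by $\Sgn$, so that
$\Sgn(x) = \{\sgn(x)\}$ for $x \neq 0$ and $\Sgn(0) = [-1,1]$.

\section{Relationship to LS estimator}
\label{sec:AL_LS}

The first lemma is deterministic and contains all we need to know about
the adaptive Lasso.

\begin{lemma}[First-order conditions] \label{lem:KKT}
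For every $j = 1,\dots,p$,
\begin{enumerate}
\item \label{it:product} $w_j g_j \leq \ell_j$,
\item \label{it:gradient} $|g_j| \leq \ell_j/|t_j|$, with equality unless
$w_j = -t_j$.
\end{enumerate}
\end{lemma}

The second lemma records two standard properties of the LS estimator.

\begin{lemma}[LS error] \label{lem:LS}
We have $Z_n = O_p(1)$. Moreover, $\P(|Z_{n,j} - x_n| \leq \eta_n) \to 0$
for every $j$ and all real sequences $x_n$ and $\eta_n$ with
$\eta_n \to 0$.
\end{lemma}

Summing Lemma~\ref{lem:KKT}\ref{it:product} over $j$ gives
$w'C_nw \leq p$. Together with $C_n \to C$ and \eqref{eq:decomp}, this
shows that along \emph{every} sequence of parameters $\beta = \beta_n$,
\begin{equation} \label{eq:approx}
w \text{ and } g \text{ are bounded}, \qquad
u = w + o_p(1), \qquad Cu = g + o_p(1).
\end{equation}

\section{Confidence regions -- coverage}
\label{sec:conf}

For $d > 0$, let
$$
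\M_d = \left\{m \in \R^p : (Cm)_j = 0 \text{ if } \psi_j = \infty, \;\;
m_j(Cm)_j \leq d\lambda^0_j \text{ if } \psi_j < \infty\right\},
$$
and let $\M = \M_1$. The confidence region built from a Borel set
$S \subseteq \R^p$ is $\betaAL - r_nS$, and its minimal coverage
probability is
$$
c_n(S) = \inf_{\beta \in \R^p} \P_\beta\left(\beta \in \betaAL - r_nS\right)
= \inf_{\beta \in \R^p} \P_\beta(u \in S).
$$

\begin{theorem}[Confidence regions] \label{thm:main}
Under the assumptions of Section~\ref{sec:setting}, as $n \to \infty$,
\begin{enumerate}
\item \label{it:one} $c_n(\O) \to 1$ for every open set
$\O \supseteq \M$,
\item \label{it:zero} $c_n(\M_d) \to 0$ for every $0 < d < 1$.
\end{enumerate}
\end{theorem}

This is Theorem~9 of \cite{AS23}, except that their condition
$\lambda^*/n \to 0$ is not needed.

The reason for \ref{it:one} is visible from \eqref{eq:approx}.
Lemma~\ref{lem:KKT}\ref{it:product} turns into the inequality constraints
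of $\M$, and Lemma~\ref{lem:KKT}\ref{it:gradient} turns into the equality
constraints. For \ref{it:zero}, we pick $k$ with $\lambda^0_k = 1$ and
make all other coefficients so large that they are effectively
unpenalized. The $k$-th component then behaves like a one-dimensional
adaptive Lasso with threshold $r_n\tau$, where $\tau^2 = (C^{-1})_{kk}$,
and we put $\beta_k$ at this threshold. Whether or not the component is
selected, $u_k(Cu)_k$ is close to 1, so we never have to decide which of
the two occurs.

\begin{remark*}
If $\lambda^0 \in (0,1]^p$, then $c_n(\M_d) \to 1$ for every $d > 1$, as
noted in \cite{AS23}. Indeed, $\psi = 0$ in this case, so the open set
$\{m : m_j(Cm)_j < d\lambda^0_j \text{ for all } j\}$ lies between $\M$
and $\M_d$.
\end{remark*}

\section{Asymptotic distribution}
\label{sec:dist}

The limit distributions are of interest in their own right, and they too
can be obtained without epiconvergence. The idea is to treat the
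reciprocal penalty weights as points of $\T = \R \cup \{\infty\}$, the
one-point compactification of $\R$. For a positive definite matrix $A$,
$\mu \in [0,1]^p$ and $q \in \T^p$, let $F(A,\mu,q)$ be the minimizer of
\begin{equation} \label{eq:V}
v \mapsto v'Av + 2\sum_{j:\, q_j \notin \{0,\infty\}}
\frac{|v_j + \mu_jq_j| - |\mu_jq_j|}{|q_j|}
\qquad \text{subject to } v_j = 0 \text{ whenever } q_j = 0.
\end{equation}
It exists and is unique because the function is continuous, coercive and
strictly convex.

\begin{lemma}[Continuous representation] \label{lem:F}
The map $F$ is continuous, and $w = F(C_n,\ell,\hat q)$, where
$$
\hat q_j = \frac{t_j}{\ell_j}
= \frac{\sqrt{\lambda^*}}{\lambda_j}\left(\sqrt{n}\beta_j + Z_{n,j}\right) \in \T.
$$
\end{lemma}

Continuity is proved by the closed-graph argument familiar from
parametric optimization. For the ordinary Lasso, the map from the LS
estimator to the penalized one is studied in \cite{ES20}.

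\begin{theorem}[Asymptotic distribution] \label{thm:dist}
Suppose that $Z_n \dto Z \sim N(0,\sigma^2C^{-1})$\footnote{This is also
used in \cite{AS23}. It follows from the Lindeberg--Feller theorem if the
rows $x_i'$ of $X$ satisfy $\max_{i \leq n}\|x_i\|^2/n \to 0$, which is
implied by $C_n \to C$ when the rows do not change with $n$.} and that
$\sqrt{n\lambda^*}\beta_{n,j}/\lambda_j \to \phi_j \in [-\infty,\infty]$
for all $j$ with $\psi_j < \infty$. Let $Q_j = \phi_j + \psi_jZ_j$ if
$\psi_j$ and $\phi_j$ are finite, and $Q_j = \infty$ otherwise. Then
$$
\sqrt{\frac{n}{\lambda^*}}(\betaAL - \beta_n) \dto F(C,\lambda^0,Q).
$$
\end{theorem}

Since $\lambda^0_j > 0$ forces $\psi_j = 0$, we have
$\lambda^0_jQ_j = \lambda^0_j\phi_j$ whenever $Q_j$ is finite. Also,
almost surely, $Q_j = 0$ if and only if $\phi_j = \psi_j = 0$. Hence
\eqref{eq:V} at $(C,\lambda^0,Q)$ is the problem of minimizing the
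function $V_\phi$ of \cite{AS23}, and Theorem~\ref{thm:dist} is their
Theorem~7.

For any fixed value of $Z$, as $\phi$ varies, $Q$ runs through all
$q \in \T^p$ with $q_j = \infty$ whenever $\psi_j = \infty$. The next
result is therefore their Proposition~8, with a single formula for a
preimage.

\begin{proposition}[Set of minimizers] \label{prop:range}
We have
$$
\M = \left\{F(C,\lambda^0,q) : q \in \T^p,\;
q_j = \infty \text{ whenever } \psi_j = \infty\right\}.
$$
A given $m \in \M$ is attained at $q_j = -1/(Cm)_j$, $j = 1,\dots,p$.
\end{proposition}

This yields the remaining refinement that \cite{AS23} state after their
Theorem~9.

\begin{corollary}[Closed subsets] \label{cor:closed}
Let $m \in \M$ satisfy $(Cm)_j = 0$ whenever $\psi_j > 0$. Then
$c_n(K) \to 0$ for every closed set $K$ with $m \notin K$. In particular,
if $\psi \in \{0,\infty\}^p$, then $c_n(K) \to 0$ for every closed proper
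subset $K$ of $\M$.
\end{corollary}

In every tuning regime, the corollary applies to the boundary point
$m = C^{-1}e_k/\tau$ of $\M$, where $e_k$ is the $k$-th unit vector and
$k$ and $\tau$ are as in Section~\ref{sec:conf}. Deleting an arbitrarily
small open neighborhood of this point from $\M$ thus results in
asymptotic minimal coverage 0.

\section{Summary and conclusions}
\label{sec:summary}

The coverage dichotomy for the adaptive Lasso does not depend on its
asymptotic distribution theory. The first-order conditions keep the
scaled estimation error close to $\M$ uniformly in the parameter, and one
explicit parameter sequence drives it to the boundary. The argument makes
no distinction between $\psi_j = 0$ and $0 < \psi_j < \infty$, although
the latter case produces random limits. The errors enter only through
Lemma~\ref{lem:LS}, so Theorem~\ref{thm:main} carries over to dependent
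or heteroskedastic errors whenever the conclusions of that lemma hold.

\appendix
\section{Appendix -- Proofs}
\label{sec:proofs}

\subsection{Proofs for Section~\ref{sec:AL_LS}}
\label{app:AL_LS}

\begin{proof}[Proof of Lemma~\ref{lem:KKT}]
Zero is a subgradient of the objective function at $\betaAL$. As
$X'y = X'X\betaLS$, this says that
$(X'X(\betaAL - \betaLS))_j = -\lambda_js_j/|\betaLSj|$ for some
$s_j \in \Sgn(\betaALj)$. After rescaling,
\begin{equation} \label{eq:KKT}
g_j = -\frac{\ell_js_j}{|t_j|}, \qquad s_j \in \Sgn(w_j + t_j),
\end{equation}
which gives \ref{it:gradient}. From $s_j(w_j + t_j) \geq 0$ we get
$-s_jw_j \leq |t_j|$, and multiplying by $\ell_j/|t_j|$ gives
\ref{it:product}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:LS}]
The vector $Z_n$ has mean zero and covariance matrix
$\sigma^2C_n^{-1} \to \sigma^2C^{-1}$, so it is $O_p(1)$. The errors have
no atom, since otherwise $Z_{n,j}$ would have one and
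$\P_\beta(\betaLSj = 0) > 0$ for some $\beta$. In particular,
$\sigma > 0$. Write $Z_{n,j} = \sum_i a_{ni}\eps_i$, where
$\sum_i a_{ni}^2 \to (C^{-1})_{jj} > 0$. Passing to subsequences, we may
assume that $a_n = \max_i|a_{ni}|$ converges.

If $a_n \to 0$, then $Z_{n,j}$ has a non-degenerate normal limit by the
Lindeberg--Feller theorem. Convergence to a continuous distribution
function is uniform (P\'olya's theorem), and the claim follows. Otherwise,
conditioning on all errors except one with $|a_{ni}| = a_n$ bounds the
probability by $\sup_x \P(|\eps_1 - x| \leq \eta_n/a_n)$. This tends to
zero because the distribution function of $\eps_1$ is uniformly
continuous.
\end{proof}

\subsection{Proofs for Section~\ref{sec:conf}}
\label{app:conf}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\ref{it:one} The continuous function
$$
f(m) = \sum_{j=1}^p \max\left\{m_j(Cm)_j - \lambda^0_j,\,0\right\}
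+ \sum_{j:\,\psi_j = \infty} |(Cm)_j|
$$
vanishes exactly on $\M$, and it is coercive since $f(m) \geq m'Cm - p$.
It is therefore bounded away from zero on the closed set
$\R^p \setminus \O$. So it suffices to show that $f(u) \pto 0$ along every
sequence $\beta_n$. By \eqref{eq:approx} and
Lemma~\ref{lem:KKT}\ref{it:product},
$$
u_j(Cu)_j = w_jg_j + o_p(1) \leq \lambda^0_j + o_p(1),
$$
which takes care of the first sum. If $\psi_j = \infty$, then
$\lambda_j/\sqrt{\lambda^*} \to 0$, so
Lemma~\ref{lem:KKT}\ref{it:gradient} and Lemma~\ref{lem:LS} give
\begin{equation} \label{eq:weak}
|g_j| \leq \frac{\ell_j}{|t_j|}
= \frac{\lambda_j/\sqrt{\lambda^*}}{|Z_{n,j} + \sqrt{n}\beta_{n,j}|} \pto 0.
\end{equation}
By \eqref{eq:approx}, this takes care of the second sum.

\smallskip

\ref{it:zero} Since $\max_j \ell_j = 1$, there is a $k$ with
$\lambda^0_k = 1$, and then $\psi_k = 0$. Let
$\tau = \sqrt{(C^{-1})_{kk}}$ and choose
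$$
\beta_{n,k} = \tau r_n, \qquad \beta_{n,j} = nr_n \quad \text{for } j \neq k.
$$
By \eqref{eq:decomp}, $t_k \pto \tau$. For $j \neq k$, we have
$|t_j| \pto \infty$ and hence $g_j \pto 0$ by
Lemma~\ref{lem:KKT}\ref{it:gradient}. Thus $w = C_n^{-1}g$ yields
$w_k = \tau^2g_k + o_p(1)$. In terms of the bounded quantity
$\xi = w_kg_k$, we obtain $w_k^2 = \tau^2\xi + o_p(1)$ and
$g_k^2 = \xi/\tau^2 + o_p(1)$. The equality statement in
Lemma~\ref{lem:KKT}\ref{it:gradient} now gives
$$
0 = \left(w_k^2 - t_k^2\right)\left(g_k^2 - \frac{\ell_k^2}{t_k^2}\right)
= (\xi - 1)^2 + o_p(1).
$$
Hence $u_k(Cu)_k = \xi + o_p(1) \pto 1$, and
$c_n(\M_d) \leq \P_{\beta_n}(u_k(Cu)_k \leq d) \to 0$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:dist}}

\begin{proof}[Proof of Lemma~\ref{lem:F}]
By convexity, $v = F(A,\mu,q)$ if and only if, for every $j$,
\begin{equation} \label{eq:KKTF}
(Av)_j = 0 \;\text{ if } q_j = \infty, \qquad
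-|q_j|(Av)_j \in \Sgn(v_j + \mu_jq_j) \;\text{ if } q_j \in \R.
\end{equation}
Note that for $q_j = 0$, the second condition is just the constraint
$v_j = 0$. Comparison with \eqref{eq:KKT} shows that
$w = F(C_n,\ell,\hat q)$. Moreover, \eqref{eq:KKTF} implies
\begin{equation} \label{eq:productF}
v_j(Av)_j \leq \mu_j.
\end{equation}
Indeed, the left-hand side is zero if $q_j \in \{0,\infty\}$. Otherwise,
$s = -|q_j|(Av)_j$ satisfies
$0 \leq s(v_j + \mu_jq_j) \leq |q_j|(\mu_j - v_j(Av)_j)$.

Now let $(A^i,\mu^i,q^i) \to (A,\mu,q)$ in the domain of $F$, and let
$v^i = F(A^i,\mu^i,q^i)$. By \eqref{eq:productF}, $(v^i)'A^iv^i \leq p$,
so the sequence $v^i$ is bounded. Each of its accumulation points
satisfies \eqref{eq:KKTF}. For $q_j = \infty$, this is because
$|(A^iv^i)_j| \leq 1/|q^i_j| \to 0$, and for $q_j \in \R$, it is because
$\Sgn$ has a closed graph. Hence $v^i \to F(A,\mu,q)$.
\end{proof}

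\begin{proof}[Proof of Theorem~\ref{thm:dist}]
If $\psi_j = \infty$, then $\hat q_j \pto \infty$ by \eqref{eq:weak}. If
$\psi_j < \infty$ and $|\phi_j| = \infty$, the same holds because
$Z_n = O_p(1)$. All other components satisfy
$\hat q_j = \phi_j + \psi_jZ_{n,j} + o_p(1)$. Thus $\hat q \dto Q$ in
$\T^p$. Since $u = F(C_n,\ell,\hat q) + o_p(1)$, the claim follows from
Lemma~\ref{lem:F} and the continuous mapping theorem.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:range}]
The set on the right-hand side is contained in $\M$ by \eqref{eq:KKTF}
and \eqref{eq:productF}. Conversely, let $m \in \M$ and
$q_j = -1/(Cm)_j$. Then $q_j = \infty$ exactly when $(Cm)_j = 0$, which
includes all $j$ with $\psi_j = \infty$. For the other $j$,
$$
-|q_j|(Cm)_j = \sgn(q_j)
\qquad\text{and}\qquad
m_j + \lambda^0_jq_j = q_j\left(\lambda^0_j - m_j(Cm)_j\right).
$$
The last factor is non-negative, so \eqref{eq:KKTF} holds and
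$m = F(C,\lambda^0,q)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:closed}]
Let $q_j = -1/(Cm)_j$. If $q_j = \infty$, put $\beta_{n,j} = nr_n$, so
that $|\hat q_j| \geq |t_j| \pto \infty$. Otherwise $\psi_j = 0$, and
$\beta_{n,j} = \ell_jq_jr_n$ gives
$\hat q_j = q_j + Z_{n,j}\sqrt{\lambda^*}/\lambda_j \pto q_j$. By
\eqref{eq:approx}, Lemma~\ref{lem:F} and Proposition~\ref{prop:range},
$u \pto F(C,\lambda^0,q) = m$. Therefore
$c_n(K) \leq \P_{\beta_n}(u \in K) \to 0$. If $\psi \in \{0,\infty\}^p$,
every $m \in \M$ satisfies the hypothesis, which proves the last
statement.
\end{proof}

\end{document}
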